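# A Short Proof of the Runtime Guarantee for the Self-Adjusting MOEA/D

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adjusting MOEA/D of Doerr, Krejca, and Weeks adds and removes subproblems while it runs. Their main theorem states that it finds the Pareto front of every monotonically distorted LOTZ function within an expected number of $O(n^4)$ function evaluations. We give a short, self-contained proof of this theorem. It replaces the case analysis of the subproblem optima by one inequality that compares two individuals, and it counts the steps in which a single bit flip can produce a new objective value. The proof holds for the unmodified algorithm with either mutation operator. It also covers ties in the Chebyshev function and movements of the reference point, both of which the original argument passes over.

## 1 Introduction

The MOEA/D [ZL07] solves a multi-objective problem by optimizing several weighted single-objective subproblems side by side. Its success depends on how well the weights fit the Pareto front. Li et al. [LZZZ16] showed that evenly spread weights fit certain rescalings of the LOTZ benchmark badly, and too few weights cause long runtimes even on OneMinMax [DKW24]. Most mathematical analyses, including the recent works [DEKM26, TZD26], keep the weights fixed.

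Doerr, Krejca, and Weeks [DKW26] introduced the *self-adjusting MOEA/D* (sMOEA/D), which chooses the weights during the run. They gave an $O(n^4)$ runtime bound for all monotonic distortions of LOTZ, and we are not aware of another proof of it. Their proof first determines the optimum of every subproblem through a long case distinction. It then bounds the number of subproblems, shows that some subproblem is always unsolved, and improves this subproblem by one bit flip.

Ties invalidate two steps of that argument. On undistorted LOTZ, let the archive consist of $0^n$ and $1^n$. The subproblem of weight $1/2$ then accepts the offspring $0^{n-1}1$. This string is dominated by the solutions of the other subproblems, contrary to the proof of [DKW26, Lemma 4]. It is not optimal, yet no single bit flip improves it, contrary to the proof of [DKW26, Lemma 7]. Both proofs also assume that each subproblem holds a best solution from the archive, which the algorithm does not ensure once the reference point has moved.

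**Our contribution:** We prove the theorem in full (Theorem 1), without the case distinction and without tracking which subproblems are solved. Our information about the Chebyshev function comes from one elementary comparison (Lemma 2). The rest is counting. We call a step *open* if flipping the first $0$ or the last $1$ of its parent gives an objective value not generated since the reference point last moved. Open steps are few (Lemma 3), and their number controls both the size of the iterations (Lemma 4) and how many iterations are needed (Lemma 5).

We keep from [DKW26] the two phases, the argument for the first phase, the idea of counting objective values, and the threshold weights and block count in Lemma 4. Weights at which two solutions have the same Chebyshev value were used earlier in exact bi-objective optimization [RSW06]. We use no result of these papers without proof.

## 2 Setting and Terminology

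Let $n\ge 2$, and write $[k..m]$ for the integers from $k$ to $m$. An *individual* is a string $x\in\{0,1\}^n$. It *weakly dominates* $y$ if it is at least as good as $y$ in both objectives.

**Objective function.** Let $L(x)$ and $T(x)$ be the numbers of leading ones and trailing zeros of $x$ [LTZ04]. For strictly increasing functions $u$ and $v$, we maximize
$$f(x)=\mathrm{LOTZ}_{u,v}(x)=\bigl(u(L(x)),\,v(T(x))\bigr).$$
This function takes at most $(n+1)^2$ values. The Pareto-optimal individuals are $p_i=1^i0^{n-i}$ for $i\in[0..n]$. Every $x\neq p_i$ satisfies $L(x)<i$ or $T(x)<n-i$.

For $x\ne 1^n$, let $x^+$ be $x$ with its first $0$ flipped. For $x\neq 0^n$, let $x^-$ be $x$ with its last $1$ flipped. Then $L(x^+)>L(x)$, $T(x^-)>T(x)$, and $p_i^\pm=p_{i\pm1}$. If $x$ is not Pareto-optimal, its first $0$ precedes its last $1$, so $T(x^+)=T(x)$ and $L(x^-)=L(x)$.

**Fitness level method.** We use this method [Weg01] in the following form. Suppose that certain points in time are *trials*, and that each trial, given the past, succeeds with probability at least $q$. Summing $\Pr[t\text{ is a success}]\ge q\Pr[t\text{ is a trial}]$ over all $t$ gives
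$$\mathrm E[\text{number of trials}]\le \mathrm E[\text{number of successes}]/q. \tag{1}$$

## 3 The Self-Adjusting MOEA/D

We recall [DKW26, Algorithm 2]. The *archive* holds one individual for each non-dominated objective value found so far. The *reference point* $z$ is the componentwise maximum of all values found so far, so it moves at most $2n$ times. For $j,k\in[0..n]$, let
$$a_j=\max\{z_1-u(j),0\},\qquad b_k=\max\{z_2-v(k),0\},\qquad r(j,k)=\frac{b_k}{a_j+b_k}.$$
The truncation at $0$ has no effect on individuals already evaluated. The quotient $0/0$, which [DKW26] leaves undefined, may be any fixed number in $[0,1]$. The function $r(j,k)$ is non-decreasing in $j$ and non-increasing in $k$. If $z=(u(n),v(n))$, it is strictly so on $[0..n-1]^2$.

The algorithm keeps a set $W\subseteq[0,1]$ of weights. Each $w\in W$ *holds* an individual $x_w$ and aims to minimize
$$g_w(x)=\max\{w\,a_{L(x)},\,(1-w)\,b_{T(x)}\}.$$
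Initially, $W=\{0,1\}$, and $x_0$ and $x_1$ are selected from two random individuals. Each iteration has three parts.

1. **Removal.** While three consecutive weights hold the same objective value, remove the middle one.
2. **Insertion.** For all consecutive weights $w_1<w_2$ that hold different objective values, compute $w=r(L(x_{w_1}),T(x_{w_2}))$. Then add each such $w$ to $W$, and let $x_w$ be an archive member that minimizes $g_w$.
3. **Steps.** For each $w\in W$ in turn, perform one *step*. Mutate the *parent* $x_w$ into an offspring $y$, and update $z$. Set $x_{w'}\gets y$ for all $w'\in W$ with $g_{w'}(y)\le g_{w'}(x_{w'})$, and update the archive.

**Setting.** The order of the steps and the choice among best archive members are arbitrary. Mutation either flips one uniformly random bit or flips each bit independently with probability $1/n$. With both operators, a given bit flips with probability $1/n$, and it is the only flipped bit with probability at least $1/(en)$.

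**Runtime.** The runtime is the number of evaluations up to the end of the first iteration after which the archive covers the Pareto front. Initialization costs two evaluations, and each step costs one. For the analysis, we let the algorithm run forever.

## 4 Mathematical Runtime Analysis on Distorted LOTZ Functions

We prove the following result, which is Theorem 2 of [DKW26]. All constants in this section are independent of $u$ and $v$.

**Theorem 1.** *With either mutation operator, the expected runtime of the sMOEA/D on $\mathrm{LOTZ}_{u,v}$ is $O(n^4)$.*

Let $S$ be the set of objective values of the offspring created since $z$ took its current value, including the offspring that moved $z$ there. Initially, $S$ is empty. Every move of $z$ changes $S$, and $S$ only grows between moves.

An individual $y$ is *known* if $f(y)\in S$. An individual $x$ is *closed* if $x^+$ and $x^-$, as far as they exist, are known. Otherwise, it is *open*. A step is open if its parent is open when the step begins.

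Lemma 2 says what a weight must satisfy in order to prefer one individual to another.

**Lemma 2.** *Let $w\in[0,1]$, and let $x,y$ have objective values already found, with $g_w(x)\le g_w(y)$.*

*(a) If $L(x)<L(y)$, then $T(x)\ge T(y)$ and $w\le r(L(x),T(y))$.*

*(b) If $T(x)<T(y)$, then $L(x)\ge L(y)$ and $w\ge r(L(y),T(x))$.*

*The inequality $g_w(x)\le g_w(y)$ is true whenever $w\in W$ holds $x$ and $y$ is known.*

*Proof.* In (a), we have $a_{L(x)}>a_{L(y)}$. If $T(x)<T(y)$, then also $b_{T(x)}>b_{T(y)}$. If $w>r(L(x),T(y))$, then $w\,a_{L(x)}$ exceeds both $w\,a_{L(y)}$ and $(1-w)\,b_{T(y)}$. Either would give $g_w(x)>g_w(y)$. Part (b) is symmetric.

For the last claim, note that $g_w(x_w)\le g_w(y)$ for all $w\in W$ right after $y$ becomes known. The same is true after any later insertion of $w$, because some archive member weakly dominates $y$. As long as $z$ stays fixed, steps do not increase $g_w(x_w)$. ∎

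Lemma 3 bounds the number of open steps, however many subproblems there are.

**Lemma 3.** *The expected number of open steps is $O(n^3)$ for each of the at most $2n+1$ successive reference points, and hence $O(n^4)$ in total.*

*Proof.* An open step creates an unknown offspring with probability at least $1/(en)$. Such an offspring enlarges $S$ or moves $z$, which happens at most $(n+1)^2+1$ times per reference point. Apply (1). ∎

Let $N_t$ be the number of steps in iteration $t$, and let $K_t$ be the number of open ones. Lemma 4 shows that the closed steps contribute little to the size of the next iteration.

**Lemma 4.** *There is an integer constant $c$ such that*
$$N_{t+1}\le\begin{cases}c\,(K_t+n)&\text{if $S$ does not change in iteration $t$,}\\ c\,(K_t+n^2)&\text{if $z$ does not move in iteration $t$,}\\ c\,n^3&\text{always.}\end{cases}$$

*Proof.* Each weight other than $0$ and $1$ equals some $r(j,k)$ for one of at most $2n+1$ reference points. This gives the last bound. Now suppose that $z$ does not move in iteration $t$, and consider a weight $w$ whose parent $x$ is closed.

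If $x$ is not Pareto-optimal, then Lemma 2 with $y=x^+$ and with $y=x^-$ gives $w=r(L(x),T(x))$. So there are at most $(n+1)^2$ such weights. If $S$ does not change, there are at most $n$, because $L(x)$ then determines $T(x)$. Indeed, another such parent $\tilde x$ with $L(\tilde x)=L(x)$ and $T(\tilde x)>T(x)$ would contradict Lemma 2(a) for $y=\tilde x^+$.

If $x=p_i$, the same two comparisons give $\rho_{i-1}\le w\le\rho_i$, where
$$\rho_{-1}=0,\qquad \rho_j=r(j,n-j-1)\ \text{ for } j\in[0..n-1],\qquad \rho_n=1$$
is a non-decreasing sequence. If $\rho_{i-1}<w<\rho_i$, then $w$ keeps $p_i$ until the iteration ends. This is because, by Lemma 2, accepting fewer leading ones requires $w\le\rho_{i-1}$, and accepting fewer trailing zeros requires $w\ge\rho_i$.

Set aside the weights whose parent is open or not Pareto-optimal, and those equal to some $\rho_j$. Their number $m$ is $K_t+O(n^2)$, and it is $K_t+O(n)$ if $S$ does not change. Each remaining weight $w$ ends the iteration holding some $p_i$, with $i$ non-decreasing in $w$. Hence $W$ splits into at most $n+2m+1$ maximal blocks of consecutive weights that hold the same value. Removal leaves at most two weights per block, and insertion adds at most one per block. Thus $N_{t+1}\le3(n+2m+1)$. ∎

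It remains to count iterations, which we do in two phases.

**Phase 1.** This phase consists of the iterations that start with $x_0\neq p_0$ or $x_1\ne p_n$. Whatever $z$ is, $g_0$ ranks individuals by $T$, and $g_1$ ranks them by $L$. So $T(x_0)+L(x_1)$ never decreases, and each iteration of this phase increases it with probability at least $1/(en)$. By (1), the phase lasts at most $2en^2$ iterations in expectation.

**Phase 2.** From now on, $z=(u(n),v(n))$, and $S$ changes at most $(n+1)^2$ more times. Phase 2 consists of the remaining iterations that start with one of $p_1,\dots,p_{n-1}$ unknown. Afterward, the archive covers the Pareto front. We show that the insertions close in on an open Pareto-optimal individual, and that removals undo very little of this.

**Lemma 5.** *Phase 2 lasts $O(n^3)$ iterations in expectation.*

*Proof.* Call an iteration *quiet* if it has no open step and does not change $S$. By Lemma 3, the expected number of non-quiet iterations after phase 1 is $O(n^3)$.

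Consider a period of phase 2 in which $S$ is constant. Let $i\ge0$ be minimal such that $p_{i+1}$ is unknown. Then $p=p_i$ is open. If $i=0$, then $x_0=p$ and no iteration is quiet. So let $i>0$, in which case $p$ is known. With $h=n-i$, we call the $n+1$ numbers
$$r(0,h)<r(1,h)<\dots<r(i,h)<r(i,h-1)<\dots<r(i,0)$$
*marks*. At any time, let $\lambda,\mu\in W$ be the consecutive weights with $\lambda<r(i,h)\le\mu$. Let $D_t$ be the number of marks in $[\lambda,\mu]$ during the steps of iteration $t$.

Every $x_w\ne p$ falls under (a) or (b) of Lemma 2 with $y=p$. Case (a) forces $w<r(i,h)$, and case (b) forces $w>r(i,h)$. Therefore,
$$\begin{aligned}x_\lambda\ne p&\ \Longrightarrow\ L(x_\lambda)<i,\quad T(x_\lambda)\ge h,\quad \lambda\le r(L(x_\lambda),h),\\ x_\mu\ne p&\ \Longrightarrow\ L(x_\mu)\ge i,\quad T(x_\mu)<h,\quad \mu\ge r(i,T(x_\mu)).\end{aligned}\tag{2}$$
In particular, $\lambda$ and $\mu$ hold the same value only if both hold $p$. Within the period, two claims follow.

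**Claim 1.** *If $p$ is neither a parent nor an offspring in iteration $t$, then $D_{t+1}<D_t$.*

No weight holds $p$ at the end of iteration $t$. So $\lambda$ and $\mu$ hold different values and survive the next removal. The algorithm then inserts $r(j,k)$, where $j=L(x_\lambda)<i$ and $k=T(x_\mu)<h$. This weight lies strictly between the marks $r(j,h)$ and $r(i,k)$. By (2), both marks are in $[\lambda,\mu]$, so the interval shrinks and loses one of them.

**Claim 2.** *If iteration $s$ is quiet, then $D_t\le D_s+2$ for all $t\ge s$.*

The interval grows only when $\lambda$ or $\mu$ is removed. Right afterward, its two ends hold the same value, so both hold $p$. It thus suffices to show that a weight holding $p$ reaches at most one mark beyond the interval $[\lambda_s,\mu_s]$ of iteration $s$.

Let $x$ be the parent of $\mu_s$ in iteration $s$. It is closed, so $x\neq p$, and (2) gives $L(x)\ge i$ and $r(i,T(x))\le\mu_s$. If $T(x)=0$, no mark exceeds $\mu_s$. Otherwise, $x^+$ exists and is known, with $L(x^+)>i$ and $T(x^+)\ge T(x)-1$. By Lemma 2(a), a weight holding $p$ is then at most $r(i,T(x)-1)$, which is the next mark after $r(i,T(x))$. The argument for $\lambda_s$ is symmetric.

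**Counting.** Call a quiet iteration $t$ of phase 2 a *record* if $D_t<D_s$ for all earlier quiet iterations $s$ of its period. Each of the $O(n^2)$ periods has at most $n+1$ records, so there are $O(n^3)$ records.

Let $t$ be any iteration of phase 2, and let $p$ be as defined at its start. A parent other than $p$ must flip a specific bit to produce $p$. So with probability at least $(1-1/n)^{3cn}\ge4^{-3c}$, none of the first $3cn$ steps after iteration $t$ produces $p$ from another parent. We show that in this event, one of the iterations $t,\dots,t+4$ is non-quiet or a record.

Suppose that all five are quiet. Then $p$, being open, is not a parent in any of them. By Lemma 4, iterations $t+1$, $t+2$, and $t+3$ have at most $3cn$ steps together, so $p$ is not an offspring in these three. Claim 1 gives $D_{t+1}>D_{t+2}>D_{t+3}>D_{t+4}$. Claim 2 gives $D_{t+4}\le D_{t+1}-3<D_s$ for all quiet iterations $s\le t$ of the period. Hence $t+4$ is a record.

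Each non-quiet iteration or record serves at most five values of $t$, and their expected number is $O(n^3)$. The lemma follows from (1) with $q=4^{-3c}$. ∎

**Combining both phases.** Each of the three bounds in Lemma 4 contributes $O(n^4)$ evaluations.

*Proof of Theorem 1.* Let $\tau$ be the number of iterations in both phases. The runtime is at most $2+\sum_{t=1}^{\tau}N_t$, and $N_1\le3$. We have $\mathrm E[\tau]=O(n^3)$. The set $S$ changes in an expected number of $O(n^2)$ iterations, namely at most all those of phase 1 and $(n+1)^2$ later ones. The reference point moves in at most $2n$ iterations. By Lemmas 4 and 3,
$$\mathrm E\Bigl[\sum_{t=1}^{\tau}N_{t+1}\Bigr]\le c\,\Bigl(\mathrm E\Bigl[\sum_{t\ge1} K_t\Bigr]+O(n^3)\cdot n+O(n^2)\cdot n^2+2n\cdot n^3\Bigr)=O(n^4).\qquad∎$$

## 5 Conclusion

We derived the $O(n^4)$ guarantee for the sMOEA/D from one comparison lemma and a count of open steps. The proof needs neither a description of all subproblem optima nor a linear bound on the number of subproblems at all times, and it allows for ties and for outdated best-so-far individuals. We did not optimize constants, and the one arising from Lemma 5 is large. Whether the expected runtime is in fact $O(n^3)$ for all distortions is a natural next question.
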